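# The Optimal Approximation Ratio for Fair Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The FERMI algorithm of Lowy et al. trains a fair classifier by minimizing its loss plus $\lambda$ times the exponential Rényi mutual information (ERMI) between prediction and sensitive attribute. It is guaranteed to approach a stationary point, which need not have a good tradeoff between fairness and accuracy. We determine how far this guarantee can be strengthened for softmax regression. For every $\lambda$ and every vector of group frequencies, we find *the exact best approximation ratio $\rho$ achievable in polynomial time*. A damped version of FERMI attains $\rho$ with any batch size, and every smaller ratio is NP-hard to achieve, already with a bounded number of classes. For $k$ equally large groups, $\rho$ has a closed form: it equals $1$ up to $\lambda=1/(2k)$ and grows like $\lambda(k-1)/\log k$. For every fixed number of classes, including two, we also find the value of $\lambda$ at which the objective passes from convex to NP-hard to approximate. With Shannon mutual information in place of ERMI, the problem is hard for every $\lambda>0$.

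## 1 Introduction

A common way to make a classifier fair is to penalize, during training, the dependence of its predictions on a sensitive attribute. The weight $\lambda$ of the penalty is meant to select a tradeoff between fairness and accuracy. Whether it does so depends on how well the penalized objective can be minimized.

Lowy et al. (2022) study the ERMI penalty of Mary et al. (2019). Their algorithm, FERMI, finds an $\epsilon$-stationary point with $O(\epsilon^{-5})$ stochastic gradients at any batch size. They infer that any tradeoff can be reached efficiently, with the caveat that stationary points must be close to optimal. They also suggest that ERMI is easier to optimize than competing penalties. We examine both points for softmax regression with cross-entropy loss, the model used in most of their experiments.

| Reference | Fairness term | Guarantee | Hardness |
|---|---|---|---|
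| **This work** | ERMI | ratio $\rho$ for every $\lambda$ | every ratio below $\rho$ is NP-hard |
| Lowy et al. (2022) | ERMI | stationary point | – |
| Baharlouei et al. (2024) | $f$-divergences | stationary point | – |
| Taskesen et al. (2020) | log-probability surrogate | optimum for small weights | – |
| Woodworth et al. (2017) | equalized odds, with hinge loss | second-moment relaxation | constant gap, if random XOR is hard to refute |

*Table 1: Computational guarantees for in-processing methods.*

**Measuring solution quality.** Both terms of the objective are nonnegative, so we compare the value found by an algorithm with the optimal value through their ratio. Stationarity alone gives no finite ratio (Section 3).

**Related work & contributions.** The closest positive result that we know is due to Taskesen et al. (2020), who show that logistic regression with a different penalty is tractable when the weight is small. The idea that a convex loss can absorb a nonconvex penalty goes back at least to Blake & Zisserman (1987). Convex surrogates for fairness constraints are common (Zafar et al., 2017), but their solutions can be unfair (Lohaus et al., 2020). Deza et al. (2024) obtain stronger relaxations of fair regression by convexifying one observation at a time, and our relaxation is of this type. Rezaei et al. (2020) obtain a convex problem by using truncated, group-dependent predictors.

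On the negative side, Woodworth et al. (2017) and Kearns et al. (2018) relate fair learning and auditing to agnostic learning. These results do not determine an approximation ratio. Reductions from covering problems to linear classification are classical (Höffgen et al., 1995), and ours start from Dinur et al. (2005). Turning the gap of a relaxation into matching hardness is in the spirit of Raghavendra (2008), although we do not need the Unique Games Conjecture.

We make three contributions.

1. We give a stochastic algorithm with an explicit approximation ratio $\rho$, which needs $O(\epsilon^{-2})$ iterations at any batch size (Theorem 2).
2. We prove that no smaller ratio can be achieved in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3 and Corollary 1).
3. We determine exactly when $\rho=1$, and we evaluate $\rho$ for equally large groups (Theorem 1). We also separate ERMI from Shannon mutual information (Theorem 4).

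## 2 Approximating the ERMI-Regularized Risk

The data are $(x_i,y_i,s_i)_{i\in[N]}$, with labels $y_i\in[m]$ and groups $s_i\in[k]$, where $m,k\ge2$. The group frequencies are $0<p_1\le\dots\le p_k$. The model $\theta=(\Theta,b)$ has logits $z_i=\Theta x_i+b$, predictions $F_i=\operatorname{softmax}(z_i)$ and losses $\ell_i=-\log F_{iy_i}$. We write $\Delta_m$ for the probability simplex, $\mathbf e_j$ for a basis vector, $\|\theta\|$ for the Frobenius norm, and $X=\max_i\|(x_i,1)\|$.

A *table* is a nonnegative $m\times k$ matrix $A$ with column sums $p$. Its rows are denoted $A_j$. Predictions $Q_1,\dots,Q_N\in\Delta_m$ give the table $P[Q]_{jr}=\frac1N\sum_{i:s_i=r}Q_{ij}$. For $a\in\mathbb R_+^k$, put $|a|=\sum_ra_r$ and
$$\chi(a)=\sum_r\frac{a_r^2}{p_r|a|}-|a|,\qquad \chi(0)=0 .$$
The ERMI of a table is $D(A)=\sum_j\chi(A_j)$, and the FERMI objective for demographic parity is
$$J(\theta)=L(\theta)+\lambda D(P[F]),\qquad L(\theta)=\frac1N\sum_i\ell_i .$$
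In computational statements, $m$ is fixed, and $p$ and $\lambda>0$ are fixed and rational.

**Definition 1.** An *$\alpha$-approximation algorithm* receives the data, $R$ and $\epsilon$. In time polynomial in the input length, $X$, $R$ and $1/\epsilon$, it returns $\hat\theta$ with
$$\mathbb EJ(\hat\theta)\le\alpha\min_{\|\theta\|\le R}J(\theta)+\epsilon .$$
The problem is *hard within $\alpha$* if there are constants $c_{\rm no}>\alpha c_{\rm yes}>0$ such that, with $X$ and $R$ polynomially bounded, it is NP-hard to distinguish $\min_{\|\theta\|\le R}J\le c_{\rm yes}$ from $\inf_\theta J\ge c_{\rm no}$.

By Markov's inequality, hardness within $\alpha$ excludes an $\alpha$-approximation algorithm unless $\mathrm{NP}=\mathrm{RP}$.

**Definition 2.** For tables $A,B$, let $K(A,B)=\sum_{j,r}A_{jr}\log^+(A_{jr}/B_{jr})$, where $\log^+=\max\{\log,0\}$ and terms with $A_{jr}=0$ vanish. Define
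$$\rho_m=\sup_{A,B:\ D(A)>0}\ \frac{\lambda D(A)}{K(A,B)+\lambda D(B)},\qquad \rho=\sup_m\rho_m,$$
where the first supremum is over $m\times k$ tables.

To interpret this ratio, let $A$ be the joint distribution of label and group. A perfect predictor has objective $\lambda D(A)$. A predictor that randomizes so as to produce the fairer table $B$ can do so with loss $K(A,B)$. Taking $B=A$ shows that $\rho_m\ge1$, and appending zero rows shows that $\rho_m$ is nondecreasing in $m$.

**Theorem 1.** *Let $\lambda_2=p_1(1-p_1)$, and let $\lambda_m=p_1p_2/(p_1+p_2)$ for $m\ge3$.*

*(a) We have $\rho_m\le\max\{1,\lambda/\lambda_m\}$, and $\rho_m>1$ whenever $\lambda>\lambda_m$.*

*(b) We have $\rho_m=\rho$ for $m\ge2k+2$.*

*(c) Suppose $p$ is uniform and $\lambda>1/(2k)$. Let $w\in(0,1)$ solve $2\lambda w(1+(k-1)w)=1$. Then for $m\ge k$,*
$$\rho_m=\rho=\frac{\lambda(k-1)}{\lambda(k-1)w^2+\log\frac{k}{1+(k-1)w}} .$$

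The proof is in Appendix A.

### 2.1 A Stochastic Algorithm with a Global Guarantee

We relax the objective by evaluating the penalty at auxiliary predictions $Q_i\in\Delta_m$ with positive entries. Each $Q_i$ is charged $D_\infty(F_i\|Q_i)=\max_j\log(F_{ij}/Q_{ij})\ge0$:
$$\underline J(\theta)=\inf_Q\Big\{L(\theta)+\frac1N\sum_iD_\infty(F_i\|Q_i)+\lambda D(P[Q])\Big\}.$$

We also use the variational form of ERMI from Lowy et al. (2022, Proposition 1), in rescaled coordinates. Put $\|v\|_*^2=\sum_rv_r^2/p_r$ and $g_r(u)=1/p_r-1-\|u-\mathbf e_r\|_*^2$. Expanding squares gives $\chi(a)-\langle a,g(u)\rangle=|a|\,\big\|a/|a|-u\big\|_*^2$, so
$$\chi(a)=\max_{u\in\Delta_k}\langle a,g(u)\rangle,\qquad \nabla\chi(a)=g(a/|a|)\quad(a\neq0).\tag{1}$$
Since $g(p)=0$, it follows that
$$\chi\text{ is continuous, convex, positively homogeneous and nonnegative, and }\chi(p)=0.\tag{2}$$

**Proposition 1.** *The function $\underline J$ is convex, and*
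$$L(\theta)+\frac{\lambda}{\rho_m}D(P[F])\le\underline J(\theta)\le J(\theta).$$
*In particular, $J$ is convex on every data set when $\lambda\le\lambda_m$.*

Algorithm 1 performs descent–ascent on the relaxation. The best $Q_i$ has a closed form, so nothing is stored per sample.

---

**Algorithm 1: Damped FERMI**

Set $\theta^1=0$ and $U_j^1=p$ for $j\in[m]$. For $t=1,\dots,T$:

1. Draw a uniformly random minibatch $\mathcal B_t$.
2. For $i\in\mathcal B_t$, evaluate $F_i$ at $\theta^t$. Put $c_{ij}=\lambda g_{s_i}(U^t_j)$, and let $j_i$ be the first index minimizing $c_{ij}$. Set
$$v_i=\langle c_i,F_i\rangle-c_{ij_i},\qquad \kappa_i=\frac1{\max\{1,v_i\}},\qquad Q_i^t=\kappa_iF_i+(1-\kappa_i)\mathbf e_{j_i}.$$
3. Set $\theta^{t+1}=\theta^t-\frac{\eta_\theta}{|\mathcal B_t|}\sum_{i\in\mathcal B_t}\big[\nabla_\theta\ell_i+\kappa_i\nabla_\theta\langle c_i,F_i\rangle\big]$.
4. For each $j$, set $U_j^{t+1}=\Pi_{\Delta_k}\big(U_j^t+\frac{\lambda\eta_u}{|\mathcal B_t|}\sum_{i\in\mathcal B_t}Q^t_{ij}\nabla g_{s_i}(U_j^t)\big)$, where $\Pi$ is Euclidean projection.

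Return $\bar\theta=\frac1T\sum_{t\le T}\theta^t$.

---

When all $\kappa_i=1$, these are descent–ascent steps on the original FERMI min-max objective. Damping affects only samples whose fairness cost exceeds its smallest possible value by more than $1$.

**Theorem 2.** *Let $\eta_\theta=R/(X\sqrt{2T})$ and $\eta_u=p_1\sqrt{m/T}/(2\lambda)$. For any batch sizes,*
$$\mathbb E\,\underline J(\bar\theta)\le\min_{\|\theta\|\le R}J(\theta)+\frac{\sqrt2RX+8\lambda\sqrt m/p_1}{\sqrt T}.$$
*Hence Algorithm 1 is a $\rho_m$-approximation algorithm.*

Both results are proved in Appendix B. Neither needs a lower bound on the predicted class frequencies.

### 2.2 A Matching Lower Bound

**Theorem 3.**

*(a) With $m\ge3$ classes, the problem is hard within every $\alpha\in[1,\rho_{m-1})$.*

*(b) With two classes, it is hard within every $\alpha\in[1,\lambda)$.*

*(c) For every $m\ge2$ and every $\lambda>\lambda_m$, it is hard within some $\alpha>1$.*

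Together, Theorems 1–3 and Proposition 1 give our main result.

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. If $m\ge2k+3$, or if $p$ is uniform and $m\ge k+1$, then the best approximation ratio for the FERMI objective is exactly $\rho$. For every $m\geq 2$, ratio $1$ is achievable if and only if $\lambda\le\lambda_m$.*

The reduction (Appendix C) turns each vertex of a hypergraph into a sample. Each edge forces at least one of its vertices to be classified correctly with high confidence. If the hypergraph has a small vertex cover, almost all samples are free to randomize and can produce the table $B$. Otherwise almost all of them are confident, and they produce the unfair table $A$.

The difficulty is that a linear model can scale down all its logits. We prevent this with a large population in one additional class. That population must be placed with care, since its prediction errors could otherwise dilute the unfair rows of $A$.

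### 2.3 Other Regularizers

For a continuous convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, the $f$-divergence regularizer corresponds to $\chi(a)=|a|\sum_rp_rf\big(a_r/(p_r|a|)\big)$. This function satisfies (2). The inequalities and the convexity of $\underline J$ in Proposition 1, Theorem 1(b) and Theorem 3(a) use no other property of $\chi$. Thus, for every such regularizer that is not identically zero, Definition 2 gives a ratio that is attained by a convex program and is NP-hard to improve. However, not every regularizer has a range of weights in which the ratio is $1$.

**Theorem 4.** *Replace ERMI by Shannon mutual information. For every $p$ and every $\lambda>0$, the problem with two classes is hard within some $\alpha>1$.*

This gives a precise sense in which ERMI is the easier penalty to optimize. The proof is in Appendix D.

## 3 Numerical Values and an Example

For two equally large groups and at least three classes, Theorem 1(c) gives the following optimal ratios. Lowy et al. suggest $\lambda\approx10$ as an initial choice.

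| $\lambda$ | $\le1/4$ | $1/2$ | $1$ | $10$ | $100$ |
|---|---|---|---|---|---|
| $\rho$ | $1$ | $1.24$ | $1.94$ | $14.94$ | $144.8$ |

Stationary points of $J$ can be much worse. Let $\lambda>1/2$, and take the four samples
$$(x,y,s)=(1,1,1),\quad(-1,2,2),\quad(\eta,1,2),\quad(-\eta,2,1).$$
Write the probability of class $1$ as $\sigma(ax+b)$, where $\sigma$ is the logistic function. By symmetry $J$ is even in $b$, and
$$J(a,0)=-\tfrac12\log\sigma(a)-\tfrac12\log\sigma(\eta a)+\lambda\big(\sigma(a)-\sigma(\eta a)\big)^2 .$$
For $\eta=0$, the derivative in $a$ is negative at $0$ and positive at some $a_0>0$. Both signs persist for small $\eta>0$. There is then a stationary point with $a\in(0,a_0)$ and $J\ge-\frac12\log\sigma(\eta a_0)>1/3$. On the other hand, $J(a,0)\to0$ as $a\to\infty$.

## 4 Discussion and Concluding Remarks

For softmax regression, FERMI's stationarity guarantee can be improved to global optimality exactly when $\lambda\le\lambda_m$. Beyond that point it can be improved to the factor $\rho$, and no further once there are enough classes. Since the framework of Lowy et al. includes softmax regression, the lower bound applies to any algorithm for their general setting.

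Two questions remain open. The first is the exact ratio for few classes: for binary labels and $\lambda>\lambda_2$, we show that it exceeds $1$ and lies between $\lambda$ and $\lambda/\lambda_2$. The second is the ratio for equalized odds. A perfect predictor satisfies equalized odds, so our reduction does not apply there.

## Broader Impact and Limitations

Our results are worst-case statements, and we report no experiments. The hard instances have growing dimension, and those attaining $\rho$ have one dominant class. They do not contradict FERMI's good performance on benchmarks.

The lower bounds also require the output to be a softmax regression model. If the group may be used at prediction time and the model class may be left, the averaged auxiliary predictions of Algorithm 1 attain ratio $1$ (Remark 1). Such use of the group is not always permitted.

# Appendix

**Contents**

- A: Proof of Theorem 1
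- B: Proofs of Proposition 1 and Theorem 2
- C: The Reduction and the Proof of Theorem 3
- D: The Binary Threshold and the Proof of Theorem 4

## A Proof of Theorem 1

We will use the identity $g_r(u)=2(u_r-p_r)/p_r-\|u-p\|_*^2$, valid for $u\in\Delta_k$.

**Lemma 1.** *For all $m\times k$ tables, $D(A)-D(B)\le K(A,B)/\lambda_m$.*

*Proof.* Since $a\log(a/b)\ge a-b$, it suffices to prove the bound with $\sum_{j,r}(A_{jr}-B_{jr})_+$ in place of $K$. By continuity we may assume that $A$ is positive. Let $u_j=A_j/|A_j|$. By (1),
$$D(A)-D(B)\le\sum_{j,r}(A_{jr}-B_{jr})g_r(u_j).$$
Each column of $A-B$ sums to zero, so it is enough to show that $|g_r(u_j)-g_r(u_l)|\le1/\lambda_m$ for all $r,j,l$.

The convex function $\|u-\mathbf e_r\|_*^2$ attains its maximum over $\Delta_k$ at a vertex, so it takes values in $[0,1/p_1+1/p_2]$. This settles $m\ge3$.

Let $m=2$, and order the rows so that $q=|A_1|\le1/2$. Put $d=u_1-u_2$, so that $u_1=p+(1-q)d$ and $u_2=p-qd$. With $x=d_r/p_r$,
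$$c:=g_r(u_1)-g_r(u_2)=2x-(1-2q)\|d\|_*^2,\qquad -\frac1{1-q}\le x\le\frac1q .$$
Let $\omega=p_1/(1-p_1)$, so that $1/\lambda_2=(1+\omega)^2/\omega\ge4$. The entries of $d$ sum to zero, so Cauchy–Schwarz gives $\|d\|_*^2\ge x^2p_r/(1-p_r)\ge\omega x^2$. If $x\le2$, then $c\le4$. If $x>2$, then $1-2q\ge1-2/x$, and
$$c\le2(1+\omega)x-\omega x^2\le(1+\omega)^2/\omega .$$
For the other direction, put $y=1/(1-q)$. Since $\|u_1-p\|_*^2\le1/\omega$, we have $\|d\|_*^2\le y^2/\omega$. Therefore
$$-c\le2y+(2y-y^2)/\omega\le(1+\omega)^2/\omega.\qquad\square$$

**Part (a).** The upper bound follows from Lemma 1. For the strict inequality, let $A$ place all of group $r$ in class $\min\{r,m\}$. Obtain $B$ by moving mass $t$ from cell $(1,1)$ to cell $(2,1)$. With $u=A_2/|A_2|$, we have $g_1(\mathbf e_1)-g_1(u)=\|u-\mathbf e_1\|_*^2=1/\lambda_m$. So (1) gives
$$K(A,B)+\lambda D(B)=\lambda D(A)+(1-\lambda/\lambda_m)t+O(t^2).\tag{3}$$
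When $\lambda>\lambda_m$, this is below $\lambda D(A)$ for small $t>0$.

**Part (b).** Take tables with $K(A,B)<\infty$. Associate with row $j$ the vector
$$\big(A_j,\ B_j,\ \chi(A_j),\ K(A_j,B_j)+\lambda\chi(B_j)\big)\in\mathbb R^{2k+2},$$
where $K(A_j,B_j)$ is the row's contribution to $K$. By Carathéodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $2k+2$ of them. Every coordinate is positively homogeneous in $(A_j,B_j)$. Rescaling the chosen rows therefore gives tables with the same ratio.

**Part (c).** Put $\varphi=(1+(k-1)w)/k$, so that $2\lambda wk\varphi=1$. Put $v=\lambda(k-1)w^2+\log(1/\varphi)$. The tables $A=I/k$ and $B=wA+(1-w)\mathbf 1\mathbf 1^\top/k^2$ have
$$D(A)=k-1,\qquad D(B)=(k-1)w^2,\qquad K(A,B)=\log(1/\varphi).$$
This proves the lower bound.

For the upper bound, let $\nu=\lambda(2w+(k-1)w^2)$. We claim that for all $a,b\in\mathbb R_+^k$,
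$$K(a,b)+\lambda\chi(b)+\nu(|b|-|a|)\ge\frac{v\,\chi(a)}{k-1}.\tag{4}$$
Summing (4) over the rows of two tables cancels the terms in $\nu$ and finishes the proof. The claim is clear for $a=0$, so by homogeneity assume $|a|=1$.

*Step 1: linearization.* Let
$$x_r=\frac{ka_r-1}{k-1}\le1,\qquad S=\frac{\chi(a)}{k-1}=\frac{k-1}k\sum_rx_r^2\le1 .$$
Apply (1) with $u=p+w(a-p)$. This gives $\lambda\chi(b)+\nu|b|\ge\langle c,b\rangle$, where
$$c_r=\nu+\lambda(k-1)(2wx_r-w^2S)=\frac1\varphi\Big(a_r+\frac{(k-1)w}{2k}(1-S)\Big)\ge0 .$$
Let $\psi(c)=c-1-\log c$ for $c>1$, and $\psi(c)=0$ otherwise. The minimum of $a_r\log^+(a_r/b_r)+c_rb_r$ over $b_r\ge0$ is $a_r(c_r-\psi(c_r))$. Since $\sum_ra_rx_r=S$, the left side of (4) is at least
$$\lambda(k-1)(2w-w^2)S-\sum_ra_r\psi(c_r).$$
We have $1/\varphi-1=2\lambda(k-1)w(1-w)$, and hence $\lambda(k-1)(2w-w^2)=v+\psi(1/\varphi)$. It remains to prove
$$\sum_ra_r\psi(c_r)\le S\,\psi(1/\varphi).\tag{5}$$

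*Step 2: the positive coordinates.* The $x_r$ sum to zero, and at most $k-1$ of them are negative. By Cauchy–Schwarz,
$$\sum_{x_r<0}x_r^2\ge\frac1{k-1}\Big(\sum_{x_r>0}x_r\Big)^2\ge\frac1{k-1}\sum_{x_r>0}x_r^2 .$$
Thus $\sum_{x_r>0}x_r^2\le S$.

*Step 3: each term of (5).* From the formula for $c_r$,
$$\varphi(c_r-1)=\frac{k-1}k\Big(x_r-\frac w2(1+S)\Big).$$
If $x_r\le0$, then $\psi(c_r)=0$. If $x_r>0$, then $1+S\ge1+x_r^2\ge2x_r$, so $c_r\le1+\xi x_r$ with $\xi=1/\varphi-1\le k-1$. The map $y\mapsto(1+yx_r)/(1+y)$ is nonincreasing and equals $a_r$ at $y=k-1$. So $a_r\le(1+t\xi x_r)/(1+t\xi)$ for $t\in[0,1]$. Since $\psi$ is nondecreasing and $\psi(1+y)=y^2\int_0^1\frac{t\,dt}{1+ty}$,
$$a_r\psi(c_r)\le x_r^2\xi^2\int_0^1\frac{a_rt\,dt}{1+t\xi x_r}\le x_r^2\xi^2\int_0^1\frac{t\,dt}{1+t\xi}=x_r^2\,\psi(1/\varphi).$$
Summing over $r$ and using Step 2 proves (5). $\square$

## B Proofs of Proposition 1 and Theorem 2

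*Proof of Proposition 1.* The softmax normalizer cancels in the sum
$$\ell_i+D_\infty(F_i\|Q_i)=\max_j\{z_{ij}-z_{iy_i}-\log Q_{ij}\}.\tag{6}$$
The right side is jointly convex in $(\theta,Q_i)$, and $D(P[Q])$ is convex in $Q$. Taking the infimum over $Q$ preserves convexity. Choosing $Q=F$ gives $\underline J\le J$.

For any $Q$, let $A=P[F]$ and $B=P[Q]$. The log-sum inequality gives
$$A_{jr}\log\frac{A_{jr}}{B_{jr}}\le\frac1N\sum_{i:s_i=r}F_{ij}\log\frac{F_{ij}}{Q_{ij}}\le\frac1N\sum_{i:s_i=r}F_{ij}D_\infty(F_i\|Q_i).$$
The last expression is nonnegative, so it also bounds the positive part of the first. Summing over cells gives $K(A,B)\le\frac1N\sum_iD_\infty(F_i\|Q_i)$. Definition 2 now yields the lower bound on $\underline J$. If $\lambda\le\lambda_m$, then $\rho_m=1$ and $J=\underline J$. $\square$

*Proof of Theorem 2.* We use the averaging argument of Nemirovski et al. (2009). Define
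$$H(\theta,Q,U)=\frac1N\sum_i\Big[\ell_i+D_\infty(F_i\|Q_i)+\lambda\sum_jQ_{ij}g_{s_i}(U_j)\Big],\qquad H_0(\theta,U)=\inf_QH(\theta,Q,U).$$
By (6), $H$ is jointly convex in $(\theta,Q)$, so $H_0$ is convex in $\theta$. Also, $H$ is concave in $U\in\Delta_k^m$. By (1),
$$H_0(\theta,U)\le J(\theta),\qquad\underline J(\theta)\le\max_UH(\theta,Q,U)\quad\text{for every }Q.\tag{7}$$

*The minimizing $Q$.* Use the notation of Algorithm 1, extended to all $i\in[N]$. If $D_\infty(F_i\|Q_i)=-\log\kappa$, then $Q_i\ge\kappa F_i$ entrywise, so $\langle c_i,Q_i\rangle\ge c_{ij_i}+\kappa v_i$. The vector $\kappa F_i+(1-\kappa)\mathbf e_{j_i}$ attains this bound and has divergence at most $-\log\kappa$. Hence the $i$-th term of $H_0$ is
$$\ell_i+c_{ij_i}+\min_{0<\kappa\le1}(\kappa v_i-\log\kappa).$$
The minimum is attained at $\kappa_i$, so $H(\theta^t,Q^t,U^t)=H_0(\theta^t,U^t)$. As a function of $v_i$, the minimum is differentiable with derivative $\kappa_i$. Thus step 3 uses an unbiased estimate of $\nabla_\theta H_0(\theta^t,U^t)$. Step 4 uses an unbiased estimate of $\nabla_UH(\theta^t,Q^t,U^t)$.

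*Gradient bounds.* The gradient of the $i$-th term of $H_0$ with respect to $z_i$ is $\tilde F-\mathbf e_{y_i}$, where
$$\tilde F_j=F_{ij}\big(1-\kappa_iv_i+\kappa_i(c_{ij}-c_{ij_i})\big).$$
Since $\kappa_iv_i\le1$, we have $\tilde F\in\Delta_m$. So the stochastic gradient in $\theta$ has norm at most $\sqrt2X$. Since $\nabla g_r(u)=2\operatorname{diag}(p)^{-1}(\mathbf e_r-u)$, the stochastic gradient in $U$ has norm at most $G=2\sqrt2\lambda/p_1$.

*Regret bounds.* Fix $\theta$ with $\|\theta\|\le R$. Expanding $\|\theta^{t+1}-\theta\|^2$, telescoping and using convexity gives
$$\mathbb E\sum_t\big[H_0(\theta^t,U^t)-H_0(\theta,U^t)\big]\le\frac{R^2}{2\eta_\theta}+\eta_\theta TX^2=RX\sqrt{2T}.\tag{8}$$
Let $\xi_t$ be the true gradient in $U$ minus its estimate. Since $\|U-U^1\|^2\le2m$, the same argument gives, for all $U$ simultaneously,
$$\sum_t\big[H(\theta^t,Q^t,U)-H_0(\theta^t,U^t)\big]\le G\sqrt{2mT}+\sqrt{2m}\,\Big\|\sum_t\xi_t\Big\|+\sum_t\langle\xi_t,U^1-U^t\rangle.\tag{9}$$
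The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le G^2$. So the right side has expectation at most $2G\sqrt{2mT}=8\lambda\sqrt{mT}/p_1$.

Let $\bar Q=\frac1T\sum_tQ^t$. Joint convexity, (8), (9) and the first inequality in (7) give
$$\mathbb E\max_UH(\bar\theta,\bar Q,U)\le J(\theta)+\frac{\sqrt2RX+8\lambda\sqrt m/p_1}{\sqrt T}.\tag{10}$$
The second inequality in (7) proves the stated bound. Finally, $J\le\rho_m\underline J$ by Proposition 1. $\square$

**Remark 1.** Given the iterates, $\bar Q_i$ depends only on $(x_i,s_i)$. Taking $j=y_i$ in (6) shows that the cross-entropy of $\bar Q$ plus $\lambda D(P[\bar Q])$ is at most $\max_UH(\bar\theta,\bar Q,U)$. By (10), this group-dependent predictor attains ratio $1$.

## C The Reduction and the Proof of Theorem 3

We use the following result of Dinur et al. (2005). It is given by Lemmas 4.2 and 4.3 of the arXiv version, with weights removed by duplicating vertices as noted there.

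**Fact.** *For every $\delta>0$ there is an $h$ such that, given a hypergraph $(V,E)$ whose edges are nonempty and have size at most $h$, it is NP-hard to distinguish the following cases.*

- *YES: some vertex cover has at most $\delta|V|$ vertices.*
- *NO: every vertex cover has at least $(1-\delta)|V|$ vertices.*

We describe a sample by its logit vector. This is always the intercept $b$ plus a rational linear combination of columns of $\Theta$, and the coefficients are the sample's features. Samples have masses that are rational constants times $1$, $1/|V|$ or $1/|E|$. Duplicating samples then gives an unweighted data set of size $O(|V||E|)$.

Write $\mu_{jl}(z)=z_j-z_l$ for a margin. A sample with logit $z$ and label $j$ has loss at least $\log(1+e^{-\mu_{jl}(z)})\ge-\mu_{jl}(z)$ for every $l\ne j$.

### C.1 The covering gadget

A *gadget with label $j$ and reference logit $\zeta$* has a free logit $z_v$ for each $v\in V$; that is, $z_v-b$ is a new column of $\Theta$. Its *vertex samples* have logits $z_v$. Its *edge samples* have logits
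$$\bar z_e+|E|(\bar z_e-\zeta),\qquad\bar z_e=\frac1{|e|}\sum_{v\in e}z_v,\qquad e\in E .$$
All these samples have label $j$.

**Lemma 2.**

*(i) In the YES case, let $\zeta$ and a target $z^*$ have entries bounded by $C$ in absolute value. Set $z_v=z^*+4hC\mathbf e_j$ on the cover and $z_v=z^*$ elsewhere. Then every edge sample has loss at most $\log m$, and every vertex sample has loss at most that of $z^*$.*

*(ii) In the NO case, suppose that the edge samples have average loss at most $\beta$. Suppose also that $\mu_{jl}(\zeta)\ge\beta+2M$ for all $l\ne j$, where $M\ge0$. Then all but a fraction $(m-1)\delta$ of the vertex samples give class $j$ probability at least $1-me^{-M}$.*

*Proof.* (i) Each edge meets the cover, so $\mu_{jl}(\bar z_e)\ge2C\ge\max\{0,\mu_{jl}(\zeta)\}$ for $l\neq j$. Thus $j$ is a largest coordinate of every edge logit. Increasing coordinate $j$ can only decrease the loss of a vertex sample.

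(ii) Each edge sample has loss at most $|E|\beta$. Hence
$$(|E|+1)\mu_{jl}(\bar z_e)\ge|E|\big(\mu_{jl}(\zeta)-\beta\big)\ge2|E|M,$$
and so $\mu_{jl}(\bar z_e)\ge M$. It follows that $\{v:\mu_{jl}(z_v)\ge M\}$ is a vertex cover for each $l\ne j$. Intersect these $m-1$ covers. $\square$

### C.2 From two tables to a hard instance

**Lemma 3.** *Assume (2), and let $A,B$ be $m\times k$ tables. The problem with $m$ classes is hard within every $\alpha\ge1$ such that*
$$\alpha\big(K(A,B)+\lambda D(B)\big)<\lambda\sum_{j<m}\chi(A_j).$$

*Proof.* Choose $c_1>K(A,B)+\lambda D(B)$ and $c_2<\lambda\sum_{j<m}\chi(A_j)$ with $c_2>\alpha c_1$.

*Constants.* In each column $r$, transform $A$ into $B$ by leaving mass $\min\{A_{jr},B_{jr}\}$ in row $j$ and moving the surplus to rows with a deficit. Let $G^{jr}\in\Delta_m$ be the distribution of destinations of the mass in cell $(j,r)$, with $G^{jr}=\mathbf e_j$ for empty cells. Then
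$$B_{lr}=\sum_jA_{jr}G^{jr}_l,\qquad Z:=\sum_{j,r}A_{jr}\log\frac1{G_j^{jr}}+\lambda D(B)<c_1 .$$
All $G^{jr}_j$ are positive. By continuity, we may perturb $A$ to be positive and rational, and every $G^{jr}$ to be positive, while keeping the strict inequalities involving $c_1$ and $c_2$. We redefine $B$ and $Z$ by the display.

For $j<m$, let $\gamma^j$ be a subgradient of $\chi$ at $A_j$, and put $\gamma^m=0$. By (2),
$$\chi(a)\ge\langle\gamma^j,a\rangle\quad(a\ge0,\ j\le m),\qquad\chi(A_j)=\langle\gamma^j,A_j\rangle\quad(j<m).\tag{11}$$
Since $\chi(A_1)\ge0$, some group $r_0$ has $\gamma^1_{r_0}\ge0$. Let $C_0$ bound all $|\gamma^j_r|$ and $\max_{\Delta_k}\chi$. Fix a rational $\delta\in(0,1)$ so small that
$$Z+\delta\log m+2\lambda C_0\delta<c_1,\qquad\lambda\sum_{j<m}\chi(A_j)-(2m+1)\lambda C_0\delta>c_2.\tag{12}$$
Take a hypergraph from the Fact with this $\delta$. A rational constant $\pi\in(0,1/4]$ will be fixed in the NO case.

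*The data.* Let $t^1,\dots,t^{m-1}$ be columns of $\Theta$, and put $t^m=-\sum_{j<m}t^j$. For each cell $(j,r)$, build a gadget with label $j$ and reference $b+t^j$. The data set has three parts.

1. **Vertex samples.** Those of gadget $(j,r)$ lie in group $r$ and share mass $\pi A_{jr}$ equally.
2. **Auxiliary samples.** These have total mass $\pi\delta$, divided equally among $mk+m^2$ blocks and equally within each block. The edge samples of each gadget form one block. Each remaining block is a single sample: logit $b$ with label $l$, for each $l$, and logit $b-t^j$ with label $l$, for each pair $l\ne j$. Every auxiliary sample is split among the groups in the proportions $p$.
3. **Bulk samples.** These have label $m$ and total mass $1-\pi(1+\delta)\ge1/2$, split among the groups in the proportions $p$. The logit is $b+2t^m+t^1$ in group $r_0$, and $b+2t^m$ in the other groups.

The group frequencies are exactly $p$, and the features are polynomially bounded.

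*NO case.* Suppose $J(\theta)<\pi c_2$. Constants implicit in $O(\cdot)$ below do not depend on $\pi$, $\theta$ or the hypergraph.

Each auxiliary block has average loss at most $\beta=(mk+m^2)c_2/\delta$. The single-sample blocks give $|\mu_{jl}(b)|\le\beta$, and $|\mu_{jl}(t^i)|\le2\beta$ whenever $i\notin\{j,l\}$. So for each $j$ there is a number $\tau_j$ with $\mu_{jl}(t^j)=\tau_j+O(1)$ for all $l\ne j$. Applying $\mu_{jl}$ to $\sum_it^i=0$ gives $\tau_j=\tau_l+O(1)$. With $\tau=\tau_m$, we obtain
$$\mu_{jl}(t^i)=\tau\,\mu_{jl}(\mathbf e_i)+O(1)\qquad\text{for all }i,j,l.\tag{13}$$
The bulk sample of group $r_0$ has loss at most $2\pi c_2/p_1$, and its margin $\mu_{m1}$ is $\tau+O(1)$. Therefore
$$\tau\ge\log(1/\pi)-O(1).\tag{14}$$

By (11), $D(P[F])\ge\sum_{j,r}\gamma^j_rP[F]_{jr}$. We bound the contribution of each part of the data to this sum.

- *Bulk samples.* Class $m$ contributes zero, and cell $(1,r_0)$ contributes a nonnegative amount. For every other cell $(l,r)$, the margin $\mu_{ml}$ is $2\tau+O(1)$ by (13), so the predicted probability is $O(\pi^2)$ by (14). The total is at least $-O(\pi^2)$.
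- *Auxiliary samples.* The total is at least $-\pi\delta C_0$.
- *Vertex samples.* By (13) and (14), for small $\pi$, Lemma 2(ii) applies with $M=\frac12\log(1/\pi)-O(1)$. In each gadget, the average probability of a wrong class is thus at most $m\delta+O(\sqrt\pi)$. The total is at least $\pi\big(\sum_{j<m}\chi(A_j)-2mC_0\delta-O(\sqrt\pi)\big)$.

By (12), for a sufficiently small constant $\pi$ these bounds give $\lambda D(P[F])>\pi c_2$, a contradiction. Fix such a $\pi$. Then $\inf_\theta J\ge\pi c_2$.

*YES case.* Set $b=0$ and $t^j=\tau(\mathbf e_j-\mathbf 1/m)$ with $\tau>0$. In gadget $(j,r)$, apply Lemma 2(i) with target $\log G^{jr}$, using the same cover in all gadgets. Every auxiliary sample has loss at most $\log m$. As $\tau\to\infty$, the loss of the bulk samples tends to zero, and their contribution to $P[F]$ tends to a multiple of $p$ in row $m$.

By (2), $D=\sum_j\chi$ is subadditive on nonnegative matrices and is at most $C_0$ times the total mass. The vertex samples outside the cover contribute a multiple of $B$ with coefficient at most $\pi$. The other vertex samples and the auxiliary samples have total mass at most $2\pi\delta$. Hence
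$$J\le\pi\big(Z+\delta\log m+2\lambda C_0\delta\big)+o(1)\qquad(\tau\to\infty),$$
uniformly in the hypergraph. By (12), $J\le\pi c_1$ for a sufficiently large constant $\tau$. All entries of $\theta$ are then bounded by a constant, so $R=O(\sqrt{|V|})$ suffices. $\square$

### C.3 Proof of Theorem 3

**Part (a).** Take $(m-1)\times k$ tables whose ratio in Definition 2 exceeds $\alpha$. Append a zero row to both and apply Lemma 3.

**Part (b).** Let $A_1=tp_1\mathbf e_1$, $A_2=p-A_1$, $B_1=tp$ and $B_2=(1-t)p$. Then
$$\chi(A_1)=t(1-p_1),\qquad D(B)=0,\qquad K(A,B)=(1-p_1)\log\frac1{1-t}.$$
For any $\alpha\in[1,\lambda)$, Lemma 3 applies when $t$ is small.

**Part (c), for $m\ge3$.** Let $A_1=t\mathbf e_1$, $A_2=t\mathbf e_2$ and $A_m=p-A_1-A_2$, with all other rows zero. Obtain $B$ by moving mass $\epsilon t$ from cell $(1,1)$ to cell $(2,1)$. Since $\chi(A_m)=O(t^2)$, (1) gives
$$K(A,B)+\lambda D(B)-\lambda\sum_{j<m}\chi(A_j)=t\big[(1-\lambda/\lambda_m)\epsilon+O(\epsilon^2)\big]+O(t^2).$$
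Choose $\epsilon$ and then $t$ so small that this is negative. Lemma 3 then applies with some $\alpha>1$. The case $m=2$ is proved next. $\square$

## D The Binary Threshold and the Proof of Theorem 4

Let $m=2$. We treat two cases together: $D$ is ERMI and $\lambda>\lambda_2$, or $D$ is Shannon mutual information and $\lambda>0$. In both, $D$ is convex and continuous on tables and smooth on positive tables.

*A two-variable problem.* The labels will have frequencies $q=(p_1,1-p_1)$. Every sample with label $1$ lies in group $1$. Every sample with label $2$ is split among groups $2,\dots,k$ in proportion to $p$. Let $f_j$ be the average probability of the correct class among samples with label $j$. The prediction table is then an affine function $P(f)$. Let $f^*$ minimize
$$\Phi(f)=-\sum_jq_j\log f_j+\lambda D(P(f))$$
over $(0,1]^2$, and write $\Phi^*=\Phi(f^*)$. We need three facts.

First, $f^*_{j_0}<1$ for some $j_0$. For ERMI, this follows from (3). For Shannon information, the same perturbation increases the loss by $t+O(t^2)$ and decreases $D$ by $t\log(1/t)+O(t)$, so it improves $\Phi$ for every $\lambda>0$.

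Second, $f_1^*+f_2^*>1$. Indeed, $D(P(q))=0$, so Gibbs' inequality gives $\Phi(f)\ge\Phi(q)$ whenever $f_1+f_2\le1$. But $D\circ P$ is smooth and minimal at $q$, so $\Phi(q_1+t,q_2)=\Phi(q)-t+O(t^2)$.

Third, on every data set of this form,
$$J(\theta)\ge\Phi^*+\frac1{2N}\sum_i\big(F_{iy_i}-f^*_{y_i}\big)^2.\tag{15}$$
To see this, average the inequality
$$-\log F\ge-\log f_j^*-\frac{F-f_j^*}{f_j^*}+\frac{(F-f_j^*)^2}2,\qquad F\in(0,1],$$
over the samples. Then use
$$\lambda D(P(f))-\sum_jq_j\frac{f_j-f_j^*}{f_j^*}\ge\lambda D(P(f^*)),$$
which follows from the optimality of $f^*$ and the convexity of $D\circ P$.

*The data.* Choose $f'_j\in(0,f_j^*)$ with $f_1'+f_2'>1$. Choose $\epsilon\in(0,1)$ with
$$\sqrt{8\epsilon/p_1}\le\min_j(f_j^*-f_j'),\qquad\epsilon\le p_1(1-f^*_{j_0})^2/64 .$$
Let $a^1=b$, and let $a^2-b$ be a column of $\Theta$. For $j=1,2$, take a base sample with logit $a^j$ and label $j$, together with a gadget with label $j$ and reference
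$$\zeta^j=a^j+\Gamma(a^j-a^{3-j}).$$
Divide the mass $q_j$ among the base sample, the vertex samples and the edge samples in the proportions $\frac{1-\delta}2,\frac{1-\delta}2,\delta$, equally within each type. We fix a rational $\delta\le1/2$ in the YES case, and then an integer $\Gamma$ in the NO case.

*YES case.* Choose $f^\circ\in(0,1)^2$ with $\Phi(f^\circ)\le\Phi^*+\epsilon/4$. Let $a^j$ give class $j$ probability $f_j^\circ$, and apply Lemma 2(i) with target $a^j$. The loss is at most $-\sum_jq_j\log f_j^\circ+\delta\log2$, and $|f_j-f_j^\circ|\le2\delta$. By continuity, $J\le\Phi^*+\epsilon/2$ for a sufficiently small $\delta$ that does not depend on $\Gamma$. For fixed $\Gamma$, the entries of $\theta$ are bounded by a constant.

*NO case.* Suppose $J(\theta)<\Phi^*+\epsilon$. Each base sample has mass at least $p_1/4$, so by (15) its correct class has probability at least $f_j'$. Put $o_j=\log\frac{f'_j}{1-f'_j}$. Then $o_1+o_2>0$, and
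$$\mu_{j,3-j}(\zeta^j)\ge o_j+\Gamma(o_1+o_2).$$
The edge samples of each gadget have average loss at most $(\Phi^*+1)/(p_1\delta)$, which does not depend on $\Gamma$. For a sufficiently large constant $\Gamma$, Lemma 2(ii) therefore shows that at least half of the vertex samples with label $j_0$ give that class probability at least $(1+f_{j_0}^*)/2$. These samples have mass at least $p_1/8$. By (15),
$$J(\theta)-\Phi^*\ge p_1(1-f_{j_0}^*)^2/64\ge\epsilon,$$
a contradiction.

The problem is therefore hard within every $\alpha\in\big[1,\frac{\Phi^*+\epsilon}{\Phi^*+\epsilon/2}\big)$. This proves Theorem 3(c) for $m=2$, and Theorem 4. $\square$
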